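# Nonparametric Likelihood Inference for Convex-Trawl Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integer-valued trawl process adds up hidden events with random sizes and lifetimes. For the exponential trawl, Shephard and Yang derived the likelihood of a continuously observed path and proved strong consistency of the complete-data estimator. We maximize the likelihood of the observed path on $[0,T]$ over all finite Lévy measures on the integers and all convex trawl functions, with no sieve, penalty or bound on the parameters. The true trawl function is assumed convex and Hölder continuous at the origin, and long memory is allowed. The estimator is strongly consistent if the true Lévy measure is non-zero and has a logarithmic moment. With a second moment it converges at rate $T^{-1/3}$, in total variation for the Lévy measure plus an $L^2$-type distance for the slope of the trawl function. This rate is minimax for that loss, even among estimators that see the hidden events. If both the truth and the search are confined to superpositions of exponential trawls, and the Lévy measure has an exponential moment, the rate improves to $T^{-1/2}(\log T)^{3/2}$.

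## 1 Introduction

Trawl processes were introduced by Barndorff-Nielsen [1], and their integer-valued version was developed in [2]. They allow the marginal law and the autocorrelation of a stationary process to be chosen separately, through a Lévy measure and a trawl function. They are closely related to $\mathrm M/G/\infty$ queues and have been used for high frequency prices and spreads [3, 22].

Likelihood inference for these processes began with Shephard and Yang [21], who gave an exact filter, smoother and EM algorithm for the exponential trawl with an unrestricted Lévy measure. Their limit theorem [21, Theorem 4] shows that the maximum *complete-data* likelihood estimator is strongly consistent. That estimator needs the hidden numbers of surviving events, which the path does not reveal when events of opposite sizes occur. In that case the maximum likelihood estimator (MLE) itself is assessed by simulation.

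Later work has mostly used other criteria. Pairwise likelihoods [3, 17] and the Gaussian quasi-likelihood [19] have been studied for parametric models. Sauri and Veraart [20] estimate the trawl function nonparametrically from sample autocovariances. They obtain pointwise central limit theorems for it, and consistency for its derivative. For queues, Brown [7] and Goldenshluger [12] estimate the service time distribution from unmatched arrivals and departures. We know of no published consistency theorem or rate for a nonparametric maximizer of the full likelihood of a trawl process.

In this paper we strengthen [21, Theorem 4] in three ways.

1. The estimator uses only the observed path.
2. The exponential trawl is replaced by an unknown convex trawl, Hölder continuous at the origin, which may have long memory. The search over Lévy measures remains unrestricted.
3. Consistency is sharpened to a rate. Under a second moment the rate is $T^{-1/3}$, which is minimax for our loss. For superposition trawls under an exponential moment it is parametric up to a logarithmic factor.

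Consistency requires a logarithmic moment of the Lévy measure, which the complete-data theorem does not need.

If the lifetimes were observed, our two estimators would be versions of those of Grenander [13] and Jewell [14]. The cube-root rate for a decreasing density is classical in that setting [5, 25]. Here we do not know which jumps are births or which deaths belong to them, and the log-likelihood is not a sum of independent terms.

We use the method of tests and coverings of Le Cam [16] and Birgé [4]. Exponentially accurate tests were also used in [8] to prove consistency in hidden Markov models with a compact parameter space. Two observations make the method work here. First, an event produces only two jumps, however long it lives, so Finner's inequality [10] gives exponential error bounds without mixing conditions. Second, the observed likelihood is bounded over a small set of parameters by an envelope of the complete-data likelihood, a local form of Shtarkov's integral [23].

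The paper is arranged as follows. Section 2 describes the model. Section 3 gives its filter, smoother and likelihood. Section 4 contains the results on the MLE, and Section 5 concludes. The proofs are in the Appendix.

## 2 Convex-Trawl Processes

This Section fixes the notation and describes the observed and the complete data.

### 2.1 Definition

Let $\nu$ be a finite measure on $\mathbb Z_*=\mathbb Z\setminus\{0\}$, and let $\|\cdot\|$ denote the $\ell^1$ norm. The trawl is $\{(x,s):s\le0,\ 0\le x<d(s)\}$, where
$$d(-u)=\overline G(u)=\int_u^\infty g(v)\,dv$$
for a probability density $g$ on $(0,\infty)$ with finite mean. A point of the Lévy basis with uniform height stays in the moving trawl for a time with density $g$. We may therefore work with a Poisson process of *events* $(s,u,y)$ with intensity $ds\,g(u)du\,\nu(y)$, where $s\in\mathbb R$ is the birth time, $u$ the lifetime and $y$ the size. The trawl process is
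$$Y_t=\sum_{(s,u,y)}y\,1\{s\le t<s+u\}.$$
We write $\theta=(\nu,g)$ and $\mathcal F_t=\sigma(Y_v:0\le v\le t)$.

Let $\mathcal D$ be the class of non-increasing densities with finite mean, which corresponds to convex $d$. Let $\mathcal M\subset\mathcal D$ consist of the mixtures $g(u)=\int\phi e^{-\phi u}\,\Pi(d\phi)$, which give the superposition trawls of [2].

**Example 1.** The exponential trawl has $g(u)=\phi e^{-\phi u}$. The Gamma trawl has $\overline G(u)=(1+u/\alpha)^{-1-H}$ with $H>0$, and has long memory when $H\le1$. Both densities are bounded and belong to $\mathcal M$.

### 2.2 Jumps and Complete Data

An event produces a jump $y$ at time $s$ and a jump $-y$ at time $s+u$. The observations are $Y_0$ and the jumps $(t_i,y_i)$, where $0<t_1<\dots<t_n\le T$.

By the *complete data* we mean the events with at least one jump in $(0,T]$. They form a finite Poisson process whose total mass and Janossy density are
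$$m_T=\|\nu\|\int_0^\infty\{T+\min(u,T)\}g(u)\,du,\qquad p_\theta=e^{-m_T}\prod_{(s,u,y)}\nu(y)g(u).\tag{1}$$
The jumps and the complete data are well defined even if $g$ has infinite mean.

## 3 Exact Filter and Smoother for General Trawl Processes

This Section extends the recursions of [21] to any lifetime density with finite mean. Convexity is not needed.

### 3.1 Filtering and Smoothing

Let $S_t$ be the set of indices $j$ for which the $j$th jump is the birth of an event alive at time $t$. Let $\pi_t$ be the mass function of $\sum_yyQ_y$, where the $Q_y$ are independent Poisson variables with means $\nu(y)\int_t^\infty\overline G$. Put
$$c_i=\nu(-y_i)\overline G(t_i),\qquad w_{ji}=\nu(y_j)g(t_i-t_j)1\{y_j=-y_i\},$$
$$e_t(S)=\pi_t\Big(Y_t-\sum_{j\in S}y_j\Big)\prod_{j\in S}\nu(y_j)\overline G(t-t_j).$$
Start from $\alpha_0(\emptyset)=1$ and $\beta_n=e_T$. For $S\subset\{1,\dots,i-1\}$ define
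$$\alpha_i(S\cup\{i\})=\alpha_{i-1}(S),\qquad \alpha_i(S)=c_i\alpha_{i-1}(S)+\sum_{j<i,\ j\notin S}w_{ji}\alpha_{i-1}(S\cup\{j\}),$$
$$\beta_{i-1}(S)=\beta_i(S\cup\{i\})+c_i\beta_i(S)+\sum_{j\in S}w_{ji}\beta_i(S\setminus\{j\}).$$

**Proposition 1 (Filter, Smoother and Likelihood).** *If $t\le T$ and there are exactly $i$ jumps in $(0,t]$, then*
$$\mathbb P(S_t=S\mid\mathcal F_t)\propto\alpha_i(S)e_t(S),\qquad \mathbb P(S_t=S\mid\mathcal F_T)\propto\alpha_i(S)\beta_i(S).$$
*Given $\mathcal F_t$ and $S_t=S$, the numbers of initial events still alive are distributed as $(Q_y)$ conditioned on $\sum_y yQ_y=Y_t-\sum_{j\in S}y_j$. The joint density of $Y_0$ and the jumps is*
$$L_T(\theta)=e^{-m_T}\sum_S\alpha_n(S)e_T(S).\tag{2}$$

**Remark 1.** The jumps form a marked Gauss–Poisson process [18], and sums over pairings such as (2) are familiar for models of this kind. They also arise for planted matchings [9]. The recursion can have $2^n$ states, and we make no claim about computing time.

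### 3.2 The Likelihood without the Initial Value

Omitting the factor $\pi_T$ from (2) gives the density $\widetilde L_T(\theta)$ of the jumps alone. In particular $L_T\le\widetilde L_T$. One obtains $\widetilde L_T(\theta)$ from $p_\theta$ by summing over the assignments of jumps to events and integrating over the unseen lifetimes. This operation does not depend on $\theta$.

## 4 Likelihood Inference for Convex-Trawl Processes

This Section states the main theorem, the lower bounds, and the testing result on which the proof rests. Throughout, $T$ runs through the integers and $\theta_0=(\nu_0,g_0)$ is the true parameter.

### 4.1 The Estimator and the Loss

We use the metrics
$$\delta(g,g')=\big\|\sqrt{1+g}-\sqrt{1+g'}\big\|_{L^2(0,\infty)},\qquad \rho(\theta,\theta')=\|\nu-\nu'\|+\delta(g,g').$$
On uniformly bounded densities $\delta$ is equivalent to the $L^2$ distance. In general,
$$\delta(g,g')\le\min\Big\{\|\sqrt g-\sqrt{g'}\|_2,\ \tfrac12\|g-g'\|_2\Big\},\qquad \int_0^R|g-g'|\le2\sqrt{R+1}\,\delta(g,g'),\tag{3}$$
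the last inequality by Cauchy–Schwarz. A rate in $\rho$ therefore also holds for the trawl function, uniformly on bounded intervals.

For $\mathcal G=\mathcal D$ or $\mathcal M$, define
$$\mathrm{Err}_T(\mathcal G)=\sup\big\{\rho(\theta,\theta_0):\ \|\nu\|<\infty,\ g\in\mathcal G,\ L_T(\theta)\ge L_T(\theta_0)/T\big\}.$$
This bounds the error of every maximizer of $L_T$ over any submodel containing $\theta_0$, and of every maximizer up to a factor $T$. Such approximate maximizers exist for $T\ge2$, because $g(u)\le1/u$ and $m_T\ge T\|\nu\|$ make $L_T$ bounded. Probabilities involving suprema are outer probabilities.

### 4.2 Consistency and Rates

Fix $\gamma\in(0,1]$. For $K\ge1$ and an even function $\omega\ge1$ on $\mathbb Z_*$, let $\Theta(\mathcal G,\omega,K)$ be the set of $\theta_0$ with $g_0\in\mathcal G$ and
$$\|\nu_0\|\ge\frac1K,\qquad\sum_y\omega(y)\nu_0(y)\le K,\qquad\int_0^\infty ug_0(u)\,du\le K,\qquad\int_0^ug_0\le Ku^\gamma\quad(u>0).$$
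The estimator does not use $\gamma$, $\omega$ or $K$.

**Theorem 1 (Nonparametric MLE).** *Suppose that $\nu_0\ne0$, that $g_0\in\mathcal D$, and that $\int_0^ug_0=O(u^\gamma)$ as $u\downarrow0$. Then the following hold almost surely.*

1. *If $\sum_y\nu_0(y)\log|y|<\infty$, then $\mathrm{Err}_T(\mathcal D)\to0$.*
2. *If $\sum_yy^2\nu_0(y)<\infty$, then $\mathrm{Err}_T(\mathcal D)=O(T^{-1/3})$.*
3. *If $g_0\in\mathcal M$ and $\sum_ye^{\xi|y|}\nu_0(y)<\infty$ for some $\xi>0$, then $\mathrm{Err}_T(\mathcal M)=O(T^{-1/2}(\log T)^{3/2})$.*

*The rates in parts 2 and 3 also hold in probability, uniformly over $\Theta(\mathcal D,y^2,K)$ and $\Theta(\mathcal M,e^{\xi|y|},K)$ respectively.*

For the exponential trawl $e^{-\phi}=\overline G(1)$. Hence (3) gives the observed-data counterpart of [21, Theorem 4].

**Corollary 1.** *Let the true trawl be exponential, and let $\nu_0\ne0$ have a logarithmic moment. If $(\hat\nu,\hat\phi)$ maximizes $L_T$, up to a factor $T$, over all finite $\nu$ and all $\phi>0$, then $\|\hat\nu-\nu_0\|+|\hat\phi-\phi_0|\to0$ almost surely.*

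### 4.3 Comparison with Complete-Data Inference

The next bounds follow from standard arguments [24]. They show that revealing the hidden events cannot improve the rate in part 2, and can improve that in part 3 by at most its logarithmic factor.

**Theorem 2 (Lower Bounds).** *Let $K\ge\max\{2,\omega(1)\}$. There is $c>0$ such that, for every $T\ge1$ and every estimator $\hat g$ based on all events alive at some time in $[0,T]$,*
$$\sup_{\Theta(\mathcal D,\omega,K)}\mathbb P_{\theta_0}\{\delta(\hat g,g_0)\ge cT^{-1/3}\}\ge c,\qquad\sup_{\Theta(\mathcal M,\omega,K)}\mathbb P_{\theta_0}\{\delta(\hat g,g_0)\ge cT^{-1/2}\}\ge c.$$

**Remark 2.** Optimality refers to the losses $\delta$ and $\rho$. We do not claim it for $\nu$ alone or for single values of the trawl function. For the latter, [20] obtains the rate $T^{-1/2}$ with a moment estimator, under different assumptions.

### 4.4 Testing from the Observed Jumps

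Let $\rho_R$ be $\rho$ with the integral in $\delta$ restricted to $(0,R]$. The following result needs no shape or moment condition on either density.

**Theorem 3 (Separation).** *Let $B,R\ge1$. Suppose that $\|\nu\|\le B$, $1/B\le\|\nu_0\|\le B$ and $\int_0^1g_0\ge1/B$. For every $T$ there is an event $U$, determined by the jumps in $(0,T]$, such that*
$$\max\{\mathbb P_{\theta_0}(U^c),\,\mathbb P_\theta(U)\}\le2\exp\big(-cT\min\{\rho_R(\theta,\theta_0)^2,\,1/R\}\big),$$
*where $c>0$ depends only on $B$.*

A non-increasing density satisfies $\int_R^\infty g^2\le1/R$. For convex trawls we can thus take $R$ of order $\rho^{-2}$, and the exponent is then of order $T\rho^2$ whatever the memory of the process.

## 5 Conclusion

For a continuously observed convex-trawl process, the likelihood can be maximized over the Lévy measure and the trawl function together, without tuning. Under the conditions of Theorem 1 the result is strongly consistent, and under a second moment it attains the complete-data minimax rate in the loss $\rho$.

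These results concern global and near-global maximizers. They do not show that an EM iteration finds one. Limit distributions for smooth functionals of the nonparametric MLE, and its behaviour under discrete sampling, are not addressed here.

## Appendix: Proofs and Derivations

### A.1 Proof of Proposition 1

Split the events alive at some time in $[0,t]$ into four independent Poisson processes:

- those born and dying in $(0,t]$;
- those born by time $0$ and dying in $(0,t]$;
- those born in $(0,t]$ and alive at $t$;
- those alive throughout $[0,t]$.

In terms of the jumps they produce, the first three have intensities $w_{ji}$, $c_i$ and $\nu(y_j)\overline G(t-t_j)$. Their total mass is $m_t$. The joint density of the jumps and their assignment to events is therefore $e^{-m_t}$ times the product of the corresponding intensities.

The size counts of the fourth process are distributed as $(Q_y)$, and its total size is $Y_t-\sum_{j\in S_t}y_j$. Given the jumps, $Y_0$ and $Y_t$ determine each other. Including $Y_0$ thus multiplies the density by $\pi_t(Y_t-\sum_{j\in S_t}y_j)$, and conditions $(Q_y)$ as stated.

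By induction on $i$, $\alpha_i(S)$ is the total weight of the divisions of $\{1,\dots,i\}\setminus S$ into singletons, weighted by $c$, and pairs, weighted by $w$. By backward induction, $\beta_i(S)$ is the total weight of the continuations from $S$ through the remaining jumps, including the final factor $e_T$. Summing the joint density over the assignments with $S_t=S$ proves all the formulas. ∎

### A.2 Proof of Theorem 3

Constants $C$ depend only on $B$, and $0/0=0$. Put $k(u,y)=\nu(y)g(u)$, and let $\lambda(y)=\nu(y)+\nu(-y)$ be the rate of jumps of size $y$. Define $k_0$ and $\lambda_0$ likewise, and let $\sigma=\lambda+\lambda_0$. Then $\sigma\le2B$ and $\|\sigma\|\le4B$. Set
$$D_1^2=\sum_y\frac{(\lambda-\lambda_0)^2}{\sigma},\qquad D_2^2=\sum_y\int_0^R\frac{(k-k_0)^2}{k+k_0+\sigma}\,du,\qquad D^2=D_1^2+D_2^2.$$

#### A.2.1 Comparison of distances

We show that $\rho_R(\theta,\theta_0)\le CD$. Cauchy–Schwarz in $y$ gives
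$$\big|\|\nu\|-\|\nu_0\|\big|\le CD_1,\qquad\int_0^R\frac{(\|\nu\|g-\|\nu_0\|g_0)^2}{1+g+g_0}\le CD_2^2.$$
Write $\|\nu_0\|(g-g_0)=(\|\nu\|g-\|\nu_0\|g_0)-(\|\nu\|-\|\nu_0\|)g$, and note that $\int g^2/(1+g+g_0)\le1$. It follows that
$$\int_0^R\big(\sqrt{1+g}-\sqrt{1+g_0}\big)^2\le\int_0^R\frac{(g-g_0)^2}{1+g+g_0}\le CD^2.$$
Let $q=\int_0^1g$ and $q_0=\int_0^1g_0$. As in (3), $|q-q_0|\le CD$. Cauchy–Schwarz also gives $\|q\nu-q_0\nu_0\|\le\sum_y\int_0^1|k-k_0|\le CD_2$. Hence
$$q_0\|\nu-\nu_0\|\le\|q\nu-q_0\nu_0\|+|q-q_0|\,\|\nu\|\le CD,$$
which proves the claim. We may now assume $D>0$.

#### A.2.2 A test on one block

Let $\ell\ge2R$, and let $\Xi$ be the point process of jumps $(t,y)$ with $t\in(0,\ell]$. Functions of jumps are taken to vanish outside this interval. Define
$$\psi(u,y)=\frac{k-k_0}{k+k_0+\sigma}1\{0<u\le R\},\qquad f\big((t,y),(t',y')\big)=\psi(t'-t,y)1\{y'=-y\}.$$
Then $|\psi|\le1$, and
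$$\int|\psi(u,y)|\,du\le1,\qquad\sum_y\int\psi^2(k+k_0+\sigma)\,du=D_2^2.\tag{4}$$
Let $\Gamma_*=\frac12\sigma(y)\,dt$ and $\Delta=\frac12(\lambda-\lambda_0)(y)\,dt$. The mean measure of $\Xi$ is $\Gamma=\Gamma_*+\Delta$ under $\theta$, and $\Gamma=\Gamma_*-\Delta$ under $\theta_0$. Our statistic is
$$Z=\int\frac{\lambda-\lambda_0}{\sigma}\,d\Xi+\iint f\,d(\Xi-\Gamma_*)\,d(\Xi-\Gamma_*).$$

Denote the birth and death jumps of an event $e$ by $e^1$ and $e^2$, and put
$$F(e,\tilde e)=\sum_{i,j=1}^2f(e^i,\tilde e^j),\qquad\chi(x)=\int\{f(x,x')+f(x',x)\}\,\Delta(dx').$$
By (4) and the evenness of $\lambda-\lambda_0$, we have $|\chi(t,y)|\le|\lambda(y)-\lambda_0(y)|$. Separating the pairs of jumps that come from a single event gives, under either parameter,
$$Z=\int\frac{\lambda-\lambda_0}{\sigma}\,d\Xi+\sum_ef(e^1,e^2)+I_2(F)\pm\int\chi\,d(\Xi-\Gamma)+\iint f\,d\Delta\,d\Delta.\tag{5}$$
Here $I_2$ is the compensated double integral with respect to the Poisson process of events. It has mean zero and variance at most $2\|F\|_2^2$ [15, Chapter 12].

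The last term of (5) is the same constant under both parameters. Consequently
$$\mathbb E_\theta Z-\mathbb E_{\theta_0}Z=\ell D_1^2+\sum_y\int_0^R(\ell-u)\psi\,(k-k_0)\,du\ge\ell D^2/2.$$
Since each event has two jumps, $\mathrm{Var}\int v\,d\Xi\le2\int v^2d\Gamma$ for bounded $v$, and $\|F\|_2^2\le4\iint f^2\,d\Gamma\,d\Gamma$. By (4), the first four terms of (5) have variances at most
$$2\ell D_1^2,\qquad\ell D_2^2,\qquad16B\ell D_2^2,\qquad8B^2\ell D_1^2.$$
Thus $\mathrm{Var}\,Z\le C\ell D^2$ under both parameters.

Reject $\theta_0$ when $Z$ exceeds the midpoint of its two means. By Chebyshev's inequality both error probabilities are at most $1/4$ if $\ell=\max\{2R,C'/D^2\}$, with $C'$ large enough.

#### A.2.3 Combining the blocks

We use the following case of Finner's inequality [10]. If $f_1,\dots,f_m\ge0$ are functions of independent random elements, and each element enters at most two of the functions, then
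$$\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^2)^{1/2}.$$
The tail bound below is of the kind proved for read-$k$ families in [11].

Apply the block test to each of $m=\lfloor T/\ell\rfloor$ consecutive blocks of length $\ell$. Let $X_i$ indicate an error in block $i$. Group the events according to the set of blocks in which they have a jump. The groups are independent, and each affects at most two blocks. Taking $f_i=3^{X_i/2}$ gives, under either parameter,
$$\mathbb P\Big(\sum_iX_i\ge m/2\Big)\le3^{-m/4}(3/2)^{m/2}=(3/4)^{m/4}.$$
Let $U$ be the event that fewer than half of the blocks reject. Since $1/\ell\ge c\min\{\rho_R^2,1/R\}$, the theorem follows. ∎

### A.3 Proof of Theorem 1

Take $\omega(y)=y^2$ in part 2 and $\omega(y)=e^{\xi|y|}$ in part 3. In part 1 choose an even $\omega\ge1$ with $\sum\omega\nu_0<\infty$ and $\omega(y)/\log|y|\to\infty$. Fix $K$ with $\theta_0\in\Theta(\mathcal G,\omega,K)$, and fix $B>2K$. Below, the constants and the meaning of "large $T$" depend only on $\gamma,\omega,K,B$.

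#### A.3.1 A typical event

Let $J=\lceil(1+3/\gamma)\log_2T\rceil$ and $\eta=2^{-J}T$, so that $\eta\le\eta^\gamma\le T^{-3}$. Let $E_T$ be the event that

- (a) $\sum_i\omega(y_i)\le BT$;
- (b) any two of $0,t_1,\dots,t_n,T$ are more than $\eta$ apart;
- (c) $L_T(\theta_0)\ge T^{-3}\widetilde L_T(\theta_0)$.

Condition (a) fails with probability at most $2K/B$. By the ergodic theorem it holds eventually, almost surely.

The expected number of violations of (b) is at most
$$4\|\nu_0\|^2T\eta+\|\nu_0\|TK\eta^\gamma+4\|\nu_0\|\eta=O(T^{-2}).$$
The three terms count pairs from distinct events, pairs from one event, and jumps near an endpoint.

The ratio $L_T(\theta_0)/\widetilde L_T(\theta_0)$ is the conditional mass function of $Y_0$ given the jumps, evaluated at $Y_0$. The probability that (c) fails and $|Y_0|\le T$ is therefore at most $(2T+1)T^{-3}$.

By the Borel–Cantelli lemma, $E_T$ holds eventually, almost surely. In parts 2 and 3 we have $\mathbb E|Y_0|\le C$, so also $\limsup_T\sup_{\theta_0}\mathbb P(E_T^c)\le2K/B$. As $B$ is arbitrary, it suffices to prove that
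$$\mathbb P_{\theta_0}\big(E_T,\ \mathrm{Err}_T(\mathcal G)>C\varepsilon_T\big)\le T^{-2}\quad\text{for large }T,\tag{6}$$
for a sequence $\varepsilon_T$ of the claimed order.

#### A.3.2 Reduction of the parameter space

Work on $E_T$, and let $\theta=(\nu,g)$ with $g\in\mathcal G$. Let $n_y$ be the number of jumps of size $\pm y$. Define $\nu^\flat$ by scaling each pair $(\nu(y),\nu(-y))$ so that its sum becomes $\min\{\nu(y)+\nu(-y),\,2n_y/T\}$.

The function $e^{m_T}\widetilde L_T$ is a polynomial of degree at most $n_y$ in this pair, with non-negative coefficients. If $n_y>0$ and the pair is divided by $z>1$, the polynomial is divided by at most $z^{n_y}\le e^{n_y(z-1)}$, and the mass removed is $2n_y(z-1)/T$. If $n_y=0$, the polynomial is unchanged. In both cases $m_T$ falls by at least $T$ times the mass removed. Thus
$$\widetilde L_T(\nu,g)\le e^{-T\|\nu-\nu^\flat\|/2}\,\widetilde L_T(\nu^\flat,g),\qquad\|\nu^\flat\|\le2B.$$

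Next define a probability density supported on $(0,2T]$ by
$$g^\flat=\frac1\eta\int_0^\eta g\ \text{ on }(0,\eta],\qquad g^\flat=g\ \text{ on }(\eta,T],\qquad g^\flat=\frac{\overline G(T)}T\ \text{ on }(T,2T].$$
It is non-increasing on $(0,T]$ and satisfies $g^\flat(u)\le2/u$. By (b), replacing $g$ with $g^\flat$ leaves the polynomial unchanged, and it changes $m_T$ by at most $2B\eta$.

Put $\theta^\flat=(\nu^\flat,g^\flat)$ and $\Lambda_T=\widetilde L_T/\widetilde L_T(\theta_0)$. Using (c) and $L_T\le\widetilde L_T$, we obtain for large $T$
$$L_T(\theta)\ge L_T(\theta_0)/T\quad\Longrightarrow\quad\Lambda_T(\theta^\flat)\ge T^{-5}e^{T\|\nu-\nu^\flat\|/2}.\tag{7}$$

The functions $\sqrt{1+g}$ and $\sqrt{1+g^\flat}$ have the same norm in $L^2(0,\eta)$, and this norm is at most $\delta(g^\flat,g_0)+C\eta^{\gamma/2}$. Both $g$ and $g^\flat$ have norm at most $T^{-1/2}$ in $L^2(T,\infty)$. Therefore
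$$\rho(\theta,\theta_0)\le\|\nu-\nu^\flat\|+3\rho(\theta^\flat,\theta_0)+CT^{-1/2}.\tag{8}$$

#### A.3.3 Counting Lévy measures

Let $\mathcal A_T$ be the set of non-negative integer sequences $(a_y)_{y\in\mathbb Z_*}$ with $\sum_y\omega(y)a_y^2\le12BT$. Since $\lceil\sqrt{T\nu^\flat(y)}\,\rceil^2\le6n_y$, condition (a) places $\theta^\flat$ in the non-random set
$$\Theta_T=\big\{(\nu,g^\flat):\ g\in\mathcal G,\ (\lceil\sqrt{T\nu(y)}\,\rceil)_y\in\mathcal A_T\big\}.$$
On $\Theta_T$ the distance to $\theta_0$ is at most a constant $C_0$.

Put $s_T=\log|\mathcal A_T|$. Setting coordinates to zero preserves $\mathcal A_T$, so each of its members has at most $s_T/\log2$ non-zero coordinates. For every $z>0$,
$$s_T\le12BTz+\sum_y\log\sum_{a\ge0}e^{-z\omega(y)a^2}.$$

- In part 1 the series converges for each $z>0$, so $s_T=o(T)$.
- In part 2 the series is at most $2\int_0^\infty\log\sum_{a\ge0}e^{-zv^2a^2}dv=Cz^{-1/2}$. Taking $z=T^{-2/3}$ gives $s_T\le CT^{1/3}$.
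- In part 3 we have $a_y\le C\sqrt T$, and $a_y=0$ for $|y|>C\log T$. Hence $s_T\le C(\log T)^2$.

Let $M_T=T^{1/3}$ if $\mathcal G=\mathcal D$, and $M_T=(\log T)^3$ if $\mathcal G=\mathcal M$. Then
$$\varepsilon_T=\sqrt{(s_T+M_T)/T}$$
has the claimed order in each part.

#### A.3.4 Envelopes of the complete-data likelihood

Let $M(r)=T^{1/3}(1+r^{2/9}\log T)$ if $\mathcal G=\mathcal D$, and $M(r)=(\log T)^3$ if $\mathcal G=\mathcal M$. Put $H(r)=s_T+M(r)$.

**Lemma 1.** *For large $T$ and $T^{-1/2}\le r\le C_0$, the set $\{\theta\in\Theta_T:\rho(\theta,\theta_0)\le2r\}$ can be divided into at most $e^{CH(r)}$ cells with the following property. Each cell has a parameter $\theta^*=(\nu^*,g^*)$ with $\|\nu^*\|\le C$, and a function $W$ of the complete data, such that for every $\theta$ in the cell*
$$\rho(\theta,\theta^*)\le C\sqrt{H(r)/T},\qquad p_\theta\le Wp_{\theta^*},\qquad\mathbb E_{\theta^*}W^2\le e^{CH(r)}.$$

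*Proof.* Write a member of the set as $(\nu,g)$, dropping the flat sign. We construct majorants $\nu^\sharp\ge\nu$ and $g^\sharp\ge g$. For the first, take $\nu^\sharp(y)=a_y^2/T$, where $a_y=\lceil\sqrt{T\nu(y)}\,\rceil$. There are at most $e^{s_T}$ choices, and
$$\|\nu^\sharp\|\le12B,\qquad\|\nu^\sharp-\nu\|\le\frac2T\sum_ya_y\le C\sqrt{s_T/T}.$$
For the second, divide $(0,2T]$ into the $J+2$ intervals $(0,\eta]$ and $(v,2v]$, where $v=\eta,2\eta,4\eta,\dots,T$. The density $g$ is non-increasing on each of them.

*The majorant for $\mathcal D$.* From $\delta(g,g_0)\le2r$ and (3),
$$\int_0^vg\le2(v+Kv^\gamma)+8r^2,\qquad\int_R^\infty g\le K/R+4r\sqrt{R+1}.$$
Let $I$ be one of the intervals, and let $v=|I|$. Then $v\sup_Ig\le1$. This quantity is also at most $\int_0^vg$ when $v\le1$, and at most $2\int_{v/2}^\infty g$ when $v\ge2$. In the latter case, if $r\le1$, use $R=\min\{v/2,r^{-2/3}\}$. In all cases we obtain
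$$T|I|\sup_Ig\le V_I^2:=CT\big(\min\{|I|^\gamma,|I|^{-1}\}+r^{2/3}\big).$$
Here $V_I\ge1$ and $\sum_IV_I^{2/3}\le CM(r)$.

We now use an adaptive partition in the manner of Birman and Solomjak [6]. Starting from $I$, bisect an interval $Q$ whenever the oscillation of $\sqrt{T|Q|g}$ on $Q$ exceeds $1$. At depth $l$ this function is monotone on $I$ and bounded by $v_l=2^{-l/2}V_I$, so at most $\min\{2^l,v_l\}$ intervals are bisected. There are thus at most $CV_I^{2/3}$ bisections in all. Counting binary trees gives at most $\exp(CV_I^{2/3})$ possible partitions.

For a final interval $Q$ put
$$a_Q=\Big\lfloor\inf_Q\sqrt{T|Q|g}\Big\rfloor,\qquad g^\sharp=\frac{(a_Q+2)^2}{T|Q|}\ \text{ on }Q.$$
Then $a_Q\le\sqrt{T|Q|g}\le a_Q+2$ on $Q$. The number $q_l$ of final intervals at depth $l$ is at most $\min\{2^l,3v_l\}$. Their integers $a_Q$ form a non-increasing sequence in $[0,v_l]$. The number of such sequences is
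$$\binom{q_l+\lfloor v_l\rfloor}{q_l}\le\exp(2\sqrt{q_lv_l}),$$
because $\log\binom{a+b}a\le a\log(1+b/a)+b\log(1+a/b)$ and $\log(1+x)\le\sqrt x$. Moreover,
$$\sum_l\sqrt{q_lv_l}\le\sum_l\min\{2^{l/4}V_I^{1/2},\,2^{1-l/2}V_I\}\le CV_I^{2/3}.$$
Taking all $I$ together, there are at most $CM(r)$ final intervals and at most $e^{CM(r)}$ choices of partition and $g^\sharp$. Each final interval contributes at most $4/T$ to the squared Hellinger distance, so
$$\big\|\sqrt{g^\sharp}-\sqrt g\big\|_2^2\le CM(r)/T.\tag{9}$$

*The majorant for $\mathcal M$.* A mixture of exponential densities extends analytically to $\mathrm{Re}\,z>0$, where its modulus is at most $1/(e\,\mathrm{Re}\,z)$. On an interval $(v,2v]\subset(\eta,T]$, Cauchy's estimate for the disc of centre $3v/2$ and radius $v$ gives
$$vg(u)=\sum_{j\ge0}b_j\,(u/v-3/2)^j,\qquad|b_j|\le1.$$
Keep the first $\lceil2\log_2T\rceil$ terms and round their coefficients to multiples of $T^{-2}$. The resulting polynomial $P$ satisfies $|vg-P|\le4T^{-2}$ on the interval. Set $g^\sharp=(P+4T^{-2})/v$ there. On the first and last intervals $g$ is constant, and we round its mass up to a multiple of $T^{-2}$.

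This gives at most $e^{C(\log T)^3}$ choices of $g^\sharp$, and $\int(g^\sharp-g)\le8(J+2)T^{-2}\le1/T$. In particular (9) holds.

*The cells.* A cell consists of the parameters sharing $\nu^\sharp$, $g^\sharp$ and, for $\mathcal D$, the partition. Let $\kappa=\int g^\sharp$ and $\theta^*=(\kappa\nu^\sharp,g^\sharp/\kappa)$. By (9), $0\le\sqrt\kappa-1\le C\sqrt{M(r)/T}$, which is at most $1$ for large $T$. Together with (3), this proves the bounds on $\|\nu^*\|$ and $\rho(\theta,\theta^*)$.

*The envelope.* Let $N$ be the counting measure of the complete data, and let $\mu$ be its mean measure under $\theta^*$. Put $h_1=1-\nu/\nu^\sharp$ and $h_2=1-g/g^\sharp$, which take values in $[0,1]$. If $p_{\theta^*}=0$ then $p_\theta=0$. Otherwise (1) and $\log(1-x)\le-x$ give
$$\log\frac{p_\theta}{p_{\theta^*}}=\int\log\{(1-h_1)(1-h_2)\}\,dN+\int(h_1+h_2-h_1h_2)\,d\mu\le\int(h_1+h_2)\,d(\mu-N).$$
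We bound the two integrals on the right uniformly over the cell. For a unit Poisson process $(P_t)$ and $b,m\ge0$, Doob's $L^2$ inequality yields
$$\mathbb E\exp\Big\{4b\sup_{t\le m}(t-P_t)\Big\}\le4\,\mathbb Ee^{4b(m-P_m)}\le4e^{8b^2m}.\tag{10}$$

Let $N_y$ count the events of size $y$. Its mean $\mu_y$ is at most $2\kappa a_y^2$, while $h_1(y)\le2/a_y$. Hence
$$\int h_1\,d(\mu-N)\le X_1:=\sum_{y:\,a_y>0}\frac2{a_y}(\mu_y-N_y)^+.$$
There are at most $s_T/\log 2$ summands and they are independent, so (10) gives $\mathbb E_{\theta^*}e^{4X_1}\le e^{Cs_T}$.

For $\mathcal D$, regard $N$ and $\mu$ as measures on lifetimes. On a final interval $Q$, the function $h_2$ is non-decreasing and at most $4/(a_Q+2)$, while $\mu(Q)\le24B(a_Q+2)^2$. Integrating over the level sets of $h_2$ gives
$$\int h_2\,d(\mu-N)\le X_2:=\sum_Q\frac4{a_Q+2}\sup_{Q'}(\mu-N)(Q'),$$
where $Q'$ ranges over the subintervals of $Q$ sharing its right endpoint, including the empty one. The summands are independent, so (10) gives $\mathbb E_{\theta^*}e^{4X_2}\le e^{CM(r)}$.

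For $\mathcal M$ we have $\int h_2\,d\mu\le2T\|\nu^\sharp\|\int(g^\sharp-g)\le24B$, and we take $X_2=24B$.

In both cases $W=e^{X_1+X_2}$ has the required properties, by Cauchy–Schwarz. ∎

#### A.3.5 Completion of the proof

Apply the operation described in Section 3.2 to the inequality $p_\theta\le Wp_{\theta^*}$. It bounds $\widetilde L_T(\theta)$, simultaneously for all $\theta$ in a cell, by one measurable function of the jumps. The integral of that function over an event $U$ determined by the jumps is $\mathbb E_{\theta^*}(W1_U)$. Markov's inequality and Cauchy–Schwarz now give
$$\mathbb P_{\theta_0}\Big(U,\ \sup_{\text{cell}}\Lambda_T\ge z\Big)\le z^{-1}\mathbb E_{\theta^*}(W1_U)\le z^{-1}e^{CH(r)}\,\mathbb P_{\theta^*}(U)^{1/2}.\tag{11}$$

Let $r_0=A\varepsilon_T$, where $A\ge1$ is a large constant chosen below. For $r\ge r_0$,
$$H(r)\le CTr^2/A,\tag{12}$$
with $C$ independent of $A$. This is immediate for $s_T$ and for $\mathcal M$. For $\mathcal D$, write $r=xT^{-1/3}$ with $x\ge A$. Then $M(r)=T^{1/3}(1+x^{2/9}T^{-2/27}\log T)\le CxT^{1/3}=CTr^2/x$.

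Fix $r\in[r_0,C_0]$ and consider a cell containing some $\theta$ with $r\le\rho(\theta,\theta_0)\le2r$. Take $R=\max\{1,32/r^2\}$, so that $1/R\ge cr^2$. Both densities are bounded by $2/u$, so their $L^2(R,\infty)$ norms are at most $\sqrt{2/R}\le r/4$. Hence $\rho_R(\theta,\theta_0)\ge3r/4$. By Lemma 1 and (12), $\rho_R(\theta^*,\theta_0)\ge r/2$ when $A$ is large.

Markov's inequality gives $\int_0^{2K}g_0\ge1/2$, and monotonicity then gives $\int_0^1g_0\ge1/(4K)$. Theorem 3 therefore applies to $\theta^*$ and $\theta_0$, and supplies an event $U$ with both errors at most $2e^{-cTr^2}$. Summing (11) over the cells,
$$\mathbb P_{\theta_0}\Big(\sup_{\theta\in\Theta_T:\ r\le\rho(\theta,\theta_0)\le2r}\Lambda_T(\theta)\ge T^{-5}\Big)\le e^{CH(r)}\big(2e^{-cTr^2}+2T^5e^{-cTr^2/2}\big)\le e^{-cTr^2/4}.$$
The last step holds for large $A$ and $T$, by (12) and $Tr^2\ge M_T$. Using (11) with $U$ the whole space also gives
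$$\mathbb P_{\theta_0}\Big(\sup_{\theta\in\Theta_T:\ \rho(\theta,\theta_0)\le r_0}\Lambda_T(\theta)\ge e^{Tr_0^2}\Big)\le e^{CH(r_0)-Tr_0^2}\le e^{-Tr_0^2/2}.$$

Add the last bound to the preceding ones for the $O(\log T)$ radii $r=2^jr_0\le C_0$. The total is at most $T^{-2}$ for large $T$, because $M_T/\log T\to\infty$.

On $E_T$ and outside these exceptional events, (7) shows that every $\theta$ in the definition of $\mathrm{Err}_T(\mathcal G)$ satisfies
$$\rho(\theta^\flat,\theta_0)\le r_0,\qquad\|\nu-\nu^\flat\|\le2r_0^2+10T^{-1}\log T.$$
By (8), $\rho(\theta,\theta_0)\le Cr_0$. This proves (6) and the theorem. ∎

### A.4 Proof of Theorem 2

Let $\nu_0$ be the unit mass at $1$. Under two densities $g$ and $g'$, the Poisson processes of events alive at some time in $[0,T]$ have Hellinger affinity
$$a(g,g')=\exp\Big\{-\frac12\int_0^\infty(T+u)\big(\sqrt g-\sqrt{g'}\big)^2du\Big\}.$$
The two error probabilities of any test between them add up to at least $a(g,g')^2/2$ [24, Chapter 2].

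Let $q=\lceil T^{1/3}\rceil$. For $\tau\in\{-1,1\}^q$ define a density on $(0,1]$ by
$$g_\tau(u)=\frac32-u+\tau_j\frac{\sin(2\pi qu)}{2\pi q},\qquad\frac{j-1}q<u\le\frac jq.$$
It is non-increasing with values in $[1/2,3/2]$, and $(\nu_0,g_\tau)\in\Theta(\mathcal D,\omega,K)$. If $\tau$ and $\tau'$ differ in $m$ places, then $\delta(g_\tau,g_{\tau'})^2$ and $\|\sqrt{g_\tau}-\sqrt{g_{\tau'}}\|_2^2$ both lie between constant multiples of $mq^{-3}$. For $m=1$ the affinity is thus bounded away from zero.

Following Assouad's argument, draw $\tau$ uniformly and let $\hat\tau$ minimize $\delta(\hat g,g_{\hat\tau})$. Each coordinate of $\hat\tau$ is wrong with probability at least some $c_1>0$. The number of wrong coordinates is at most $q$, so it is at least $c_1q/2$ with probability at least $c_1/2$. On that event
$$\delta(\hat g,g_\tau)\ge\tfrac12\delta(g_{\hat\tau},g_\tau)\ge c/q,$$
which proves the first bound.

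For the second, take the exponential densities with rates $1$ and $1+T^{-1/2}$. Both give parameters in $\Theta(\mathcal M,\omega,K)$. Their affinity is bounded away from zero, and their $\delta$-distance is at least $cT^{-1/2}$. Applying the testing bound to the test that selects the density nearer to $\hat g$ completes the proof. ∎
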